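Claude

*Autonomous unpublished manuscript*

METHODOLOGY ARTICLE

# How many nodes must be observed? A square-root law for local identifiability of random sparse linear networks

## Abstract

**Background:** The edge coefficients of a biological network often have to be inferred from measurements on only some of its nodes. For linear structural equation models with independent errors, Wang and Miao asked for the smallest set of observed nodes whose covariances make all standardized coefficients locally identifiable. Two lower bounds are elementary. An acyclic network has some number $\mu$ of low-degree nodes that must be observed, and a network with $m$ edges needs more than $\sqrt{2m}$ observed nodes to supply enough equations.

**Results:** We prove that these two bounds govern the optimum for almost every sparse acyclic network. Fix a causal order on $n$ nodes and any out-degrees with sum $m\ge\sqrt n$ and maximum $\Delta\le m^{1/10}$, and choose the network uniformly at random. With probability tending to one, the optimum lies between $\max\{\mu,\sqrt{2m}\}$ and $(1+o(1))(\mu+\sqrt{2m})$. If all but $o(\sqrt m)$ nodes have out-degree at least 3, the optimum is $(1+o(1))\sqrt{2m}$, and this remains true when sparse random feedback edges are added. If nodes of out-degree at most 1 have positive density along the order, the optimum is $\mu+O(\Delta^4\log^6n)$. A randomized polynomial-time procedure finds observation sets of these sizes.

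**Conclusions:** For generic parameter values, covariances can locally identify an entire sparse network in which almost every node is hidden and has no observed neighbor. The results are asymptotic. They do not address global uniqueness or sample size.

**Keywords:** Biological network, Structural equation model, Structural identifiability, Observation strategy, Latent variable, Random graph

## Background

A regulatory or signaling network may contain thousands of components, of which an experiment can follow only some. When the wiring is known, a linear structural equation model (SEM) expresses the correlations among the measured components in terms of the unknown edge coefficients. Wang and Miao [1] posed the resulting design problem: observe as few nodes as possible, subject to every coefficient being at least locally identifiable. They listed must-be-observed (MBO) nodes and proposed a dynamic programming search over the others. Their strategy for an influenza replication module measures 20 of its 22 nodes.

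This leaves open how the cost of identifiability grows with the network. Since $k$ nodes give $k(k-1)/2$ correlations, about $\sqrt{2m}$ nodes could conceivably identify $m$ coefficients. But almost all nodes would then be hidden behind other hidden nodes, and the equations could be highly dependent. Equation counting is in general only a necessary condition [2].

Most earlier work takes the observed set as given. The half-trek criterion [3] and its extensions to explicit latent variables [4–6] give sufficient conditions, chiefly for effects between observed nodes. Dong et al. [7] identify all coefficients, under conditions that require pure children for the latent variables. Leung et al. [8] study a single latent source. Equation counting is known to be essentially sharp for some special structures, including unrestricted factor analysis [9], and a square-root phenomenon occurs for resistor grids measured on their boundary [10]. Other results use more information than one covariance matrix, such as non-Gaussian or heterogeneous errors [11] or known excitation signals [12]. Sensor selection for observability [13] concerns states and not coefficients. We know of no earlier determination of the optimum in [1] for large random networks.

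Here we show that, for almost every sparse directed acyclic graph (DAG) with prescribed causal order and out-degrees, the MBO nodes and the equation count are essentially the only obstacles. They determine the optimum within a factor $2+o(1)$, and determine it asymptotically whenever one dominates the other. We also treat random feedback edges, a case of the extension to loops proposed in [1].

The Methods section defines the problem and states the lemmas and theorems. The Results and Discussion section explains the argument, gives the algorithm and works out standard network models. Additional file 1, included below, contains the proofs.

## Methods

### Problem formulation

Let $G$ be a directed graph on $V=[n]=\{1,\dots,n\}$ with $m\ge1$ edges, no self-loops, and at most one edge between any two nodes. Its SEM is
$$Y_v=\sum_{u\to v}\lambda_{uv}Y_u+\varepsilon_v .$$
The errors are independent, with mean zero and unknown variances $\omega_v>0$. If $G$ has cycles, we require $I-(\lambda_{uv})$ to be invertible.

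Rescaling the $n$ variables changes no correlation, so $m$ of the $m+n$ parameters are essential. In a DAG these are Wright's standardized coefficients $\lambda_{uv}\,\mathrm{sd}(Y_u)/\mathrm{sd}(Y_v)$ [14].

**Definition 1** (*identifying set*). For $O\subseteq V$, let $f(O)$ be the generic rank of the Jacobian, with respect to $(\lambda,\omega)$, of the correlations between nodes of $O$. The *deficiency* of $O$ is $D(O)=m-f(O)$. The set $O$ is *identifying* if $D(O)=0$, and $\mathrm{opt}(G)$ is the least size of an identifying set.

Thus $f(O)$ counts the non-redundant identifiability equations of [1], with redundancy understood as algebraic dependence. A set is identifying exactly when its correlations determine generic parameters, up to rescaling, to within finitely many possibilities. Only second moments are used, which is all the information there is when the errors are Gaussian.

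Rescaling moves the observed variances freely while fixing the correlations. Hence the Jacobian of the covariance matrix $\Sigma_O$ has generic rank $f(O)+|O|$.

**Definition 2** (*MBO node*, after [1]). A node of a DAG is *must-be-observed* if it is not isolated and either has out-degree at most 1, or has in-degree 0 and out-degree 2. The number of these nodes is $\mu$.

**Definition 3** (*random network*). Given integers $0\le d_v\le v-1$, each node $v$ independently chooses a uniformly random ordered list $c_1(v),\dots,c_{d_v}(v)$ of distinct children in $[v-1]$. The resulting DAG is $G(\mathbf d)$. We write $\Delta=\max_v d_v$, and $n_2$ for the number of nodes with $d_v=2$.

Low-numbered nodes are therefore downstream, and $G(\mathbf d)$ is uniform among the DAGs with this order and these out-degrees. The sequence $\mathbf d$ may depend on $n$ in any way. "With high probability" (w.h.p.) means with probability tending to 1 as $n\to\infty$. Logarithms are natural.

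### Blocks, overlap and spread

We replace the Jacobian by a family of quadratic forms that can be revealed one node at a time. Fix in advance a set $O_0$ containing every node of out-degree at most 1. A node outside $O_0$ is *thin* if its out-degree is 2. Let $Q$ be the set of thin nodes without parents, and put
$$O^*=O_0\cup Q .$$
This set contains all MBO nodes, and our task is to bound its deficiency.

Let $R$ be the space of real linear forms in indeterminates $e_o$, $o\in O_0$. For subspaces $X,Z\subseteq R$, write $XZ$ for the span of the products $xz$ with $x\in X$ and $z\in Z$. Fix real numbers $\alpha_v,\beta_v$ that are algebraically independent over $\mathbb Q$, and define
$$b_v=e_v\quad(v\in O_0),\qquad b_v=\alpha_vb_{c_1(v)}+\beta_vb_{c_2(v)}\quad(v\notin O_0).$$
The edges used in this recursion form the *skeleton*. A *node subspace* is a subspace spanned by some of the $b_v$.

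**Definition 4** (*block*). For a node $v$, put $x_i=b_{c_i(v)}$. If $c_i(v)$ is thin and $v$ is its lowest-numbered parent, also put $x_i'=b_{c_1(c_i(v))}$. The block $\mathcal B_v$ is the following list, from which terms containing an undefined symbol are omitted:
$$e_v^2,\quad e_vx_i,\quad e_vx_i'\quad(1\le i\le d_v),\qquad\text{if }v\in O_0;\tag{1}$$
$$x_1x_2,\quad x_2x_3,\quad x_1'x_2,\quad x_1x_2',\quad b_vx_i,\quad b_vx_i'\quad(3\le i\le d_v),\qquad\text{if }v\notin O_0.\tag{2}$$
Let $W_v$ be the span of $\mathcal B_1,\dots,\mathcal B_v$, and let $W=W_n$.

Each block has at most $2\Delta+1$ members. At most $n_2$ forms in all are *primed*, meaning that they contain some $x_i'$.

**Definition 5** (*overlap and spread*). The overlap $h(j)$ is the maximum of $\dim(W\cap UR)$ over node subspaces $U$ with $\dim U\le j$.

The *1-frame* of a node $y$ is the list $(b_y)$. Its *2-frame* is $(b_y,b_{c_1(y)})$ if $y$ is thin, and $(b_y)$ otherwise. For $\sigma\in\{1,2\}$, let $M_\sigma(r)$ be the maximum, over all subspaces $F\subseteq R$ with $\dim F\le r$, of the number of nodes whose $\sigma$-frame is linearly dependent modulo $F$.

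For example, $M_1(r)$ is the largest number of nodes whose forms lie in one subspace of dimension at most $r$.

**Definition 6** (*good node*). Let $U$ be spanned by forms $b_y$ with $y<v$, and let $S_i$ be the span of the $\sigma$-frame of $c_i(v)$. The node $v$ is *$\sigma$-good for $U$* if these frames are jointly linearly independent modulo $U$ and
$$\Big(S_1\sum_{i\ge2}S_i+S_2\sum_{i\ge3}S_i\Big)\cap(W_{v-1}+UR)=0.\tag{3}$$

Lemma 1 collects elementary facts, of which the MBO statement is from [1]. Lemma 2 reduces the problem to counting nodes that are not good. Lemmas 3–6 bound that count.

**Lemma 1.** *An identifying set has more than $\sqrt{2m}$ nodes and, in a DAG, contains every MBO node. Every set $O$ can be made identifying by adding at most $2D(O)$ nodes.*

**Lemma 2.** *The following hold for every outcome of $G(\mathbf d)$.*

*(a) If $v$ is 2-good for $U$, then $\mathcal B_v$ is linearly independent modulo $W_{v-1}+UR$. If $v$ is 1-good for $U$, the same holds for the unprimed part of $\mathcal B_v$.*

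*(b) $D(O^*)$ is at most $2\Delta+1$ times the number of nodes that are not 2-good for $U=0$.*

*(c) $h(j)\le m+2j$ for all $j$.*

**Lemma 3.** *(a) Fix $\eta>0$. If $|O_0\cap[t]|\ge\eta t$ for $\log n\le t\le n$, then w.h.p. $M_1(r)=O_\eta(r\log n)$ for all $r\ge1$.*

*(b) If $[k]\subseteq O_0$, then w.h.p. $M_1(r)=O\big((1-r/k)^{-8}\,r\log n\big)$ for all $1\le r\le k-\log^2n$.*

**Lemma 4.** *Let $\sigma\in\{1,2\}$ and $q\ge1$, and let $U$ be spanned by the forms of at most $j$ specified nodes below $v$. Let $p_v$ be the conditional probability, given the child lists of the nodes below $v$, that $v$ is not $\sigma$-good for $U$. On every outcome with $h(j+\sigma+\sigma q)\le q^2/2$,*
$$p_v\le 4\Delta\,M_\sigma(j+\sigma^3q+\sigma\Delta)/v .$$

**Lemma 5.** *W.h.p. the following hold for all integers $j,q\ge1$, with absolute implied constants.*

*(a) $M_2(j)=O\big(M_1(2j+1)\log n+j\log^2n\big)$.*

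*(b) If $h(j+1+q)\le q^2/2$, then*
$$h(j)\le n_2+O\big(\Delta^2M_1(j+q+\Delta)\log n+\Delta j\log^2n\big).$$

*(c) If $h(j+2+2q)\le q^2/2$, then*
$$\max\{h(j),D(O^*)\}=O\big(\Delta^2M_2(j+8q+2\Delta)\log n+\Delta j\log^2n\big).$$

**Lemma 6.** *For each constant $A$ there is a number $K=O_A(\Delta^2\log^3n)$ with the following property. Suppose that the conclusions of Lemma 5 hold, that $w\ge50K$ is an integer, that $M_1(r)\le Ar\log n$ for $1\le r\le23w$, and that $h(4w)\le w^2/2$. Then $D(O^*)\le50K^2$.*

### Size of the optimal observation strategy

**Theorem 1.** *Suppose that $m\ge\sqrt n$ and $\Delta\le m^{1/10}$. Then w.h.p. $G=G(\mathbf d)$ satisfies*
$$\max\{\mu,\sqrt{2m}\}\le\mathrm{opt}(G)\le\mu+\sqrt{2m}+O\big(\sqrt{n_2}+m^{0.48}\big),$$
*and the right side is $(1+o(1))(\mu+\sqrt{2m})$. In particular, if only $o(\sqrt m)$ nodes have out-degree at most 2, then w.h.p.*
$$\mathrm{opt}(G)=(1+o(1))\sqrt{2m}.$$

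**Theorem 2.** *Fix $\eta>0$. Suppose that, for $\log n\le t\le n$, at least $\eta t$ nodes of $[t]$ have out-degree at most 1. Then w.h.p.*
$$\mu\le\mathrm{opt}(G(\mathbf d))\le\mu+O_\eta(\Delta^4\log^6n).$$

**Theorem 3.** *Form $G$ from $G(\mathbf d)$ by adding $g$ feedback edges in succession. Each joins a uniformly random nonadjacent pair and points to the higher-numbered node. Let $m=g+\sum_v d_v$. Suppose that $\max\{\Delta,g/n\}\le m^{1/10}$ and that only $o(\sqrt m)$ nodes have $d_v\le2$. Then w.h.p. $\mathrm{opt}(G)=(1+o(1))\sqrt{2m}$.*

In [1], some nodes may already be observed. Supersets of identifying sets are identifying. Theorems 1 and 2 therefore also bound the least total size of an identifying extension of any initial set, with $\mu$ replaced by the number of nodes that are MBO or already observed.

## Results and Discussion

### Overview of the framework

For Theorem 1 we observe the MBO nodes and the $k$ most downstream nodes. When $n_2=o(m)$, the number $k$ is only slightly larger than $\sqrt{2m}$. As long as the blocks have not filled the space of quadratic forms, a node with random children is likely to contribute an independent block. This style of reasoning comes from the closure method for the rigidity of random graphs [15, 16]. Independence of products of generic vectors is studied in [17]. Our vectors are not generic, since each hidden node lies in the span of two others.

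One pass of this argument gives a deficiency bound somewhat larger than $\sqrt m$, which is too much to repair at two nodes per missing equation. We therefore run it modulo every small node subspace, a device reminiscent of pinning for sparse random matrices [18]. This bounds the overlap $h$. A smaller overlap makes failures rarer, which in turn reduces the overlap at a smaller scale. Iteration brings the deficiency down to $O(\Delta^4\log^6n)$.

The main difficulty is that a node subspace can depend on edges that have not yet been revealed. The proof of Lemma 5 removes this dependence by sliding the generators of the subspace down the skeleton.

### Implementation and verification

The following procedure attains the upper bounds.

1. Form $O^*$, with $O_0$ as specified in the proof of the relevant theorem, and discard isolated nodes.
2. Evaluate the Jacobian of the full covariance matrix exactly, at parameters drawn uniformly from $\{1,\dots,2^n\}$.
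3. Start with the rows of all $n$ variances and of the covariances within $O^*$. While their rank is below $m+n$, add a row that raises the rank and observe its two nodes.

The relevant minors are rational functions of polynomial degree. By the Schwartz–Zippel lemma [19], the initial rank and the full rank take their generic values with probability $1-o(1)$. Step 3 then adds at most $2D(O^*)$ nodes. The running time is polynomial.

Reaching rank $m+n$ certifies that the output is identifying, whatever the input network. Randomness of the network is needed only for the guarantee on size.

### Applications to network models

*Growing networks.* Let each new node regulate $d$ uniformly chosen older nodes, so that $d_v=\min\{d,v-1\}$ with $d$ fixed. Theorem 1 gives the following values w.h.p.

| Out-degree $d$ | Minimum number of observed nodes |
|---|---|
| $1$ | $n$ |
| $2$ | $(1/3+o(1))\,n$ |
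| $d\ge3$ | $(1+o(1))\sqrt{2dn}$ |

For $d=2$, node $v$ has no parent with probability $(v/n)^2+o(1)$, which gives $\mu\sim n/3$. For $d\ge3$, all degrees are $O(\log n)$ w.h.p. Under an optimal strategy, only $O(\sqrt n\log n)$ nodes then have an observed neighbor.

*Erdős–Rényi DAGs.* Include each edge $v\to u$, $u<v$, independently with probability $\kappa/n$, where $\kappa>0$ is fixed. Given its out-degrees, this network is $G(\mathbf d)$. Chernoff's bound gives $\Delta\le\log n$ and the hypothesis of Theorem 2 w.h.p., so $\mathrm{opt}=\mu+O(\log^{10}n)$.

A node at position $xn$ has independent out- and in-degrees, asymptotically Poisson with means $\kappa x$ and $\kappa(1-x)$. Integrating the probability of being MBO, and applying the usual second-moment estimate, gives
$$\frac{\mathrm{opt}}n\ \longrightarrow\ \frac{2(1-e^{-\kappa})}{\kappa}-2e^{-\kappa}+\frac{\kappa^2e^{-\kappa}}6$$
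in probability. The limit is about one half at mean total degree 4 and about one fifth at mean total degree 10.

*Networks with hubs.* Let $d_v=\min\{\xi_v,v-1\}$, where the $\xi_v$ are independent copies of a fixed variable $\xi$ with finite positive mean and $\Pr(\xi\le1)>0$. Power-law tails are allowed. Then w.h.p. $\mathrm{opt}=\mu+o(n)$.

To see this, truncate each child list at length $\lceil\log n\rceil$ and apply Theorem 2. The truncation deletes $o(n)$ edges w.h.p. Each deletion creates at most one MBO node, and restoring an edge raises the deficiency by at most one. Lemma 1 completes the argument.

## Conclusions

In the random sparse DAGs considered here, the measurement cost of local identifiability is governed by two quantities that can be read from the graph: the number of MBO nodes and the square root of twice the number of edges. When nearly every node has at least three targets, the observed nodes can be chosen so that all but a vanishing fraction of their correlations are algebraically independent and together identify every coefficient.

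The theorems concern typical large networks and generic parameters. They give no useful size estimate for a small pathway, and they leave a finite ambiguity in the parameters. Global identifiability up to signs, the required sample size, and uniformly random digraphs without an acyclic backbone remain to be studied.

## Additional file 1: Proofs

### Proof of Lemma 1

An identifying set satisfies $m\le|O|(|O|-1)/2$, which gives the first bound.

Suppose that an MBO node $v$ is unobserved. In each case below, a curve of parameters fixes $\Sigma_O$ and changes a standardized coefficient at generic parameters.

- If $v$ has no child, vary $\omega_v$.
- If its only child is $c$, add $t$ to $\omega_v$ and subtract $\lambda_{vc}^2t$ from $\omega_c$.
- If $v$ has no parent and two children $c,c'$, multiply $\lambda_{vc}$ by $t$ and divide $\lambda_{vc'}$ by $t$. Adjust $\omega_c$ and $\omega_{c'}$ to preserve the covariance matrix of $(\lambda_{vc}Y_v+\varepsilon_c,\ \lambda_{vc'}Y_v+\varepsilon_{c'})$.

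So $O$ is not identifying.

At $\lambda=0$, the derivatives of $\Sigma_V$ with respect to the $m+n$ parameters are nonzero and have disjoint supports. Thus $f(V)=m$, and some $D(O)$ further correlations raise the rank from $f(O)$ to $m$. Observe their endpoints. ∎

### Proof of Lemma 2

**(a)** Suppose that $v\notin O_0$. The relevant forms in (2) lie in the space in parentheses in (3), so it suffices to show that they are linearly independent. The relevant $x_i,x_i'$ are independent and may be treated as variables. Every form other than $x_2x_3$ contains a monomial, divisible by $x_1$ or $x_1'$, that occurs in no other form. This proves independence.

Suppose that $v\in O_0$. Then $e_v$ does not occur in $U$, in $W_{v-1}$, or in the $x_i,x_i'$. Let $z$ be a combination of the relevant $x_i,x_i'$, and suppose that $e_v(te_v+z)\in W_{v-1}+UR$. Differentiating with respect to $e_v$ gives $2te_v+z\in U$. So $t=0$, and all coefficients of $z$ vanish.

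**(b)** Introduce indeterminates $e_v$ for $v\in Q$, and use (1) in place of (2) for these nodes. The modified blocks have $m+|O^*|$ members in total. Indeed, a node of $O^*$ has $1+d_v$ unprimed forms, and a node outside $O^*$ with $d_v\ge3$ has $d_v$. A thin node outside $Q$ has one unprimed form and gives rise to one primed form.

The modified blocks of the nodes that are 2-good for $0$ are jointly independent. For $v\in Q$, the variable $e_v$ occurs in no other block, so the differentiation argument removes that block from any linear relation. The remaining blocks are independent by (a).

Let $r^*=f(O^*)+|O^*|$. It now suffices to show that all the modified blocks span a space of dimension at most $r^*$.

For arbitrary $\lambda$ and $\omega$, define linear forms by
$$\tau_v=\mathbf 1_{v\in O^*}e_v+\sum_{v\to c}\lambda_{vc}\tau_c,\qquad \psi_v=\omega_v\tau_v+\sum_{p\to v}\lambda_{pv}\psi_p .$$
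They record the total effects of $v$ on the observed nodes and its covariances with them. As a quadratic form, $\Sigma_{O^*}=\sum_u\omega_u\tau_u^2$. If $T_{uv}$ is the total effect of $u$ on $v$, then $\partial\tau_u/\partial\lambda_{vc}=T_{uv}\tau_c$ and $\psi_v=\sum_u\omega_uT_{uv}\tau_u$. The Jacobian columns are therefore $\tau_v^2$ and $2\tau_c\psi_v$. At every parameter value they span dimension at most $r^*$.

First let all edge coefficients be nonzero. For a thin node $y\notin Q$, the product $\tau_{c_1(y)}\tau_y$ is a combination of $\tau_y^2$, $\tau_{c_1(y)}^2$ and $\tau_{c_2(y)}^2$. Hence $\tau_{c_1(y)}(\psi_y-\omega_y\tau_y)$ lies in the column space.

Put $\omega_v=\epsilon^v$, and let $p(y)$ be the lowest parent of $y$. As $\epsilon\to0$,
$$\epsilon^{-v}\psi_v\to\tau_v,\qquad \epsilon^{-p(y)}(\psi_y-\omega_y\tau_y)\to\lambda_{p(y)y}\tau_{p(y)} .$$
Rank cannot increase in a limit. So the forms
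$$\tau_v^2\ \ (v\in V),\qquad \tau_v\tau_c\ \ (v\to c),\qquad \tau_{p(y)}\tau_{c_1(y)}\ \ (y\notin Q\text{ thin})\tag{4}$$
span dimension at most $r^*$. By continuity this holds for every $\lambda$.

Now give the first two edges out of each $v\notin O^*$ the coefficients $\alpha_v,\beta_v$. Give its third edge, if there is one, the coefficient $\zeta\ne0$. Set all other coefficients to zero.

For $v\notin O^*$ with $d_v\ge3$, write $z_i=\tau_{c_i(v)}$. Squaring $\alpha_vz_1=\tau_v-\beta_vz_2-\zeta z_3$ shows that $z_2z_3$ lies in the span of (4). Adjoin these products to (4), and then let $\zeta\to0$. The enlarged family still spans dimension at most $r^*$.

In this limit, $\tau_v=e_v$ on $O^*$ and $\tau_v=b_v$ elsewhere. The enlarged family then contains every modified block form except possibly $x_1x_2$, $x_1'x_2$ and $x_1x_2'$. These also lie in its span:

- $x_1x_2$ is a combination of $b_v^2$, $x_1^2$ and $x_2^2$.
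- $\beta_vx_1'x_2=b_vx_1'-\alpha_vx_1x_1'$, and both products on the right occur in (4).
- The form $x_1x_2'$ is handled symmetrically.

**(c)** By the count in (b), $W$ is spanned by the squares $e_o^2$ and at most $m$ other forms. Every member of $UR$ has rank at most $2\dim U$. A space of diagonal forms of dimension $s$ contains a form of rank at least $s$. So the diagonal forms in $UR$ make up a space of dimension at most $2\dim U$, and the bound follows. ∎

### Proof of Lemma 3

We use Lindström's theorem [20] in the following form. In a DAG with algebraically independent edge weights, the matrix of path sums from a set $X$ to a set $Z$ has rank equal to the maximum number of vertex-disjoint paths from $X$ to $Z$.

Together with Menger's theorem, this shows that if the forms of a node set $X$ span dimension at most $r$, then some set $C$ of at most $r$ nodes meets every skeleton path from $X$ to $O_0$. Hence $X\subseteq\mathrm{cl}(C)$, where $\mathrm{cl}(C)$ is defined recursively: $v\in\mathrm{cl}(C)$ if $v\in C$, or if $v\notin O_0$ and both $c_1(v)$ and $c_2(v)$ lie in $\mathrm{cl}(C)$. Put $N_t=|\mathrm{cl}(C)\cap[t]|$.

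**Claim.** For each $r\ge1$, fix $\gamma=\gamma(r)\in(0,1/2]$ and put $t_1=\lceil400\gamma^{-3}r\log n\rceil$. W.h.p., for every $r$ with $t_1\le n$ and every $C$ with $|C|\le r$,
$$N_{t_1}\le(1-\gamma)t_1\quad\Longrightarrow\quad|\mathrm{cl}(C)|\le2t_1/\gamma .$$

To prove this, put $L=2t_1/\gamma$ and $\varphi(t)=Lt/(L+t)$. Then $\varphi<L$, $\varphi'(t)=(\varphi(t)/t)^2$, and $\varphi(t_1)\ge(1-\gamma/2)t_1$.

Fix $C$. As long as $N_s\le\varphi(s)$, a node $s+1\notin C$ enters the closure with conditional probability at most $\varphi'(s)$. Count these entries in $(t_1,t]$, stopping once $N$ has exceeded $\varphi$. The count is dominated by a sum of independent Bernoulli variables with mean at most $\varphi(t)-\varphi(t_1)+1\le L$.

If $N_{t_1}\le(1-\gamma)t_1$ and $N$ first exceeds $\varphi$ at time $t$, the count exceeds that mean by at least $\gamma t_1/2-r-1\ge\gamma t_1/4$. By Bernstein's inequality this has probability at most
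$$\exp\!\Big(-\frac{(\gamma t_1/4)^2}{3L}\Big)=\exp(-\gamma^3t_1/96)\le n^{-4r}.$$
A union bound over $t$, the at most $(n+1)^r$ sets $C$, and $r$ proves the claim.

If $t_1>n$, the bound $2t_1/\gamma$ is trivial. So $M_1(r)=O(\gamma^{-4}r\log n)$ follows once we verify $N_{t_1}\le(1-\gamma)t_1$ for all $C$ whenever $t_1\le n$.

**(a)** Take $\gamma=\eta/2$. A node of $O_0$ lies in $\mathrm{cl}(C)$ only if it lies in $C$. Hence $N_{t_1}\le(1-\eta)t_1+r\le(1-\gamma)t_1$.

**(b)** Put $\delta=1-r/k$, $\gamma=\delta^2/24$ and $t=t_1$. If $t\le k$, then $N_t\le r\le t/2$, as required.

Otherwise join each $v\in(k,t]$ to $c_1(v)$, using an auxiliary uniform choice from $[v-1]$ when $d_v=0$. This gives $k$ trees rooted at the nodes of $[k]$. By induction from the root, a tree disjoint from $C$ is disjoint from $\mathrm{cl}(C)$. At least $\delta k$ trees are disjoint from $C$.

The tree sizes evolve as a Pólya urn, so they form a uniformly random composition of $t$ into $k$ positive parts. The probability that $i<k$ specified parts are all at most $a$ is at most
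$$a^i\binom{t-i-1}{k-i-1}\Big/\binom{t-1}{k-1}\le(ak/t)^i .$$
Take $a=\delta t/(12k)$ and $i=\lceil\delta k/2\rceil$. The probability that some $i$ trees have size at most $a$ is at most $\binom ki(\delta/12)^i\le(e/6)^i$. Since $\delta k\ge\log^2n$, the sum of these probabilities over $r$ is $o(1)$.

Thus w.h.p., for every $C$, at least $\delta k/2$ trees of size greater than $a$ avoid $\mathrm{cl}(C)$. They contain at least $\gamma t$ nodes. ∎

### Proof of Lemma 4

The conditioning fixes $W'=W_{v-1}$ and the frames of all nodes below $v$. Only these nodes are considered in this proof. Since $W'\subseteq W$, the values of $h$ and $M_\sigma$ on the given outcome bound the corresponding quantities for this fixed data.

Let $X$ be a node subspace with $\dim X\le j+\sigma$. Bars denote images in the symmetric algebra of $R/X$, which is a polynomial ring. For a frame that is independent modulo $X$ and has span $S$, define its *load* to be $a=\dim(\overline{W'}\cap\bar S\bar R)$.

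**Step 1.** *There is a subspace $F\supseteq X+S$, with $\dim F\le\dim X+\sigma(a+1)$, such that every subspace $Z$ satisfies*
$$Z\cap F=0\quad\Longrightarrow\quad SZ\cap(W'+XR)=0.\tag{5}$$

Suppose that the frame is $(x,x')$. Write each member of a basis of $\overline{W'}\cap\bar S\bar R$ as $\bar x\bar u+\bar x'\bar u'$. Let $F$ be spanned by $X$, $S$ and all these $u,u'$.

If $xz+x'z'\in W'+XR$ with $z,z'\in Z$, then
$$\bar x(\bar z-\bar u)+\bar x'(\bar z'-\bar u')=0$$
for some $u,u'\in F$. The linear forms $\bar x,\bar x'$ are coprime, so $z-u$ and $z'-u'$ lie in $X+S$. Hence $z,z'\in Z\cap F=0$. For a frame of length one, omit the primed terms and cancel $\bar x$.

**Step 2.** Call a node *heavy for $X$* if its frame is dependent modulo $X$ or has load at least $\sigma^2q$. *There is a subspace of dimension at most $\dim X+\sigma(q-1)$ modulo which the frame of every heavy node is dependent.*

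Take a maximal family of heavy nodes whose frames are jointly independent modulo $X$. By maximality, it suffices to show that this family has fewer than $q$ members.

Suppose that $T_1,\dots,T_q$ are spans of its frames, and put $L_i=\overline{W'}\cap\bar T_i\bar R$. By independence,
$$L_i\cap(L_1+\dots+L_{i-1})\subseteq\bar T_i(\bar T_1+\dots+\bar T_{i-1}),$$
and the right side has dimension at most $\sigma^2(i-1)$. Therefore
$$\dim\sum_iL_i\ge\sigma^2\sum_{i=1}^q(q-i+1)>q^2/2 .$$
But $\sum_iL_i$ lies in the image of $W'\cap(X+T_1+\dots+T_q)R$. That space has dimension at most $h(j+\sigma+\sigma q)\le q^2/2$, a contradiction.

**Step 3.** Reveal the children of $v$ in order. Require the following of those that exist.

- The first child is not heavy for $U$. Let $F_1$ be its subspace from Step 1, with $X=U$.
- The second child has a frame independent modulo $F_1$ and is not heavy for $U+S_1$. Let $F_2$ be its subspace from Step 1, with $X=U+S_1$.
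- For $i\ge3$, the frame of the $i$th child is independent modulo $F_1+S_2+\dots+S_{i-1}$, and also modulo $F_2+S_3+\dots+S_{i-1}$.

If all requirements hold, the frames are jointly independent modulo $U$. Suppose that $t_1+t_2\in W'+UR$, where $t_1\in S_1\sum_{i\ge2}S_i$ and $t_2\in S_2\sum_{i\ge3}S_i$. Then $t_2\in W'+(U+S_1)R$, so (5) for $F_2$ gives $t_2=0$. Next, (5) for $F_1$ gives $t_1=0$. Hence $v$ is $\sigma$-good.

At each step, an excluded node has a frame that is dependent modulo one of at most two subspaces. Each has dimension at most $r=j+\sigma^3q+\sigma\Delta$, so at most $2M_\sigma(r)$ nodes are excluded. If $v\ge2\Delta$, the child is uniform among at least $v/2$ nodes, and summing over the children gives the bound. If $v<2\Delta$, the bound exceeds 1. ∎

### Proof of Lemma 5

**Short paths.** Put $\ell=\lceil20\log n\rceil$. A given pair $v\to u$ is a skeleton edge with probability at most $2/(v-1)$. The expected number of skeleton paths with $\ell$ edges is therefore at most $n(2+2\log n)^\ell/\ell!=o(1)$. We assume from now on that every skeleton path has at most $\ell$ nodes.

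**Concentration.** A *schedule of width $j$* is a list $P_1,\dots,P_j$ of possibly empty subsets of $V$, each of size at most $\ell$. There are at most $(n+1)^{j\ell}$ such schedules. Each defines subspaces
$$U_s=\operatorname{span}\{b_{\max(P_i\cap[s])}: P_i\cap[s]\ne\emptyset\}.$$
For a fixed schedule, $U_{s-1}$ is determined by the child lists of the nodes below $s$. Consider three kinds of failure at $s$:

- *Kind 0:* $s$ is thin, and $b_{c_1(s)},b_{c_2(s)}$ are dependent modulo $U_{s-1}$.
- *Kind $\sigma$, for $\sigma=1,2$:* $s$ is not $\sigma$-good for $U_{s-1}$.

For any one kind, let $I_s$ be the failure indicator and $p_s$ its conditional probability given the earlier lists. Since $1+(e-1)p\le e^{2p}$, the expectation of $\exp(\sum I_s-2\sum p_s)$ is at most 1. Markov's inequality and a union bound show that w.h.p., for all $j\ge1$, all schedules of width $j$ and all three kinds,
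$$\sum_sI_s\le2\sum_sp_s+3j\ell\log(n+1).\tag{6}$$
We may therefore choose the schedule after seeing the graph.

**Sliding a subspace.** Put $\rho_s(X)=\dim\big((W_s+XR)/XR\big)$. Let $\nu_s(X)$ be the number of thin nodes in $[s]$ whose 2-frames are dependent modulo $X$.

We claim that every node subspace $U$ with $\dim U\le j$ has a schedule of width $j$ such that $U_n=U$ and, for all $s$,
$$\rho_{s-1}(U_s)\ge\rho_{s-1}(U_{s-1}),\qquad\nu_{s-1}(U_s)\le\nu_{s-1}(U_{s-1}).\tag{7}$$

Place tokens on nodes whose forms are a basis of $U$. Process $s=n,\dots,1$, keeping the forms under the tokens independent. If $s$ carries no token, do nothing. Otherwise let $X$ be the span of the forms under the other tokens, all of which are below $s$. There are two cases.

If $s\in O_0$, remove its token. The variable $e_s$ does not occur in $X$, in $W_{s-1}$ or in any earlier frame. So (7) holds with equality.

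If $s\notin O_0$, then $b_s\notin X$ implies that $b_c\notin X$ for some skeleton child $c$ of $s$. Move the token to $c$. The space $X$, the earlier blocks and the earlier frames are defined over the field generated by the $\alpha_y,\beta_y$ with $y<s$. The pair $(\alpha_s,\beta_s)$ is algebraically independent over that field. Replacing $b_s$ by $b_c$ specializes this pair to $(1,0)$ or $(0,1)$, which cannot increase the rank of a matrix whose entries are polynomials in the pair over that field. Consequently
$$\dim(W_{s-1}+U_sR)\ge\dim(W_{s-1}+U_{s-1}R),\qquad\dim(U_s+S)\ge\dim(U_{s-1}+S)$$
for the span $S$ of each earlier frame. Also $\dim U_s=\dim U_{s-1}$, and hence $\dim U_sR=\dim U_{s-1}R$. This gives (7).

Let $P_i$ be the set of nodes visited by the $i$th token. It is a skeleton path, so these sets form the required schedule.

At most $j\ell$ nodes are visited, and $U_s=U_{s-1}$ at all other nodes. By (7),
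$$\nu_n(U)\le j\ell+\#\{\text{failures of kind }0\}.\tag{8}$$
Also by (7), $\rho_s(U_s)$ is nondecreasing in $s$. At an unvisited node, Lemma 2(a) shows that it increases by $|\mathcal B_s|$ if $s$ is 2-good for $U_{s-1}$. It increases by at least the number of unprimed forms if $s$ is 1-good. Since $\dim(W\cap UR)\le\sum_s|\mathcal B_s|-\rho_n(U)$, we obtain, for $\sigma=1,2$,
$$\dim(W\cap UR)\le\mathbf 1_{\sigma=1}\,n_2+(2\Delta+1)\big(j\ell+\#\{\text{failures of kind }\sigma\}\big).\tag{9}$$

**Parts (b) and (c).** Insert Lemma 4 into (6), use $\sum_s1/s\le1+\log n$, and apply (9). This gives both bounds on $h(j)$. For the bound on $D(O^*)$, apply (6) and Lemma 4 to the empty schedule and use Lemma 2(b).

**Part (a).** Let $\dim F\le j$. At most $M_1(j)$ nodes that are not thin have frames dependent modulo $F$.

Among the thin nodes whose frames are dependent modulo $F$, take a maximal family whose frames are jointly independent in $R$. Each of these planes contains a nonzero vector of $F$, so the family has at most $j$ members. Their sum $U$ is a node subspace of dimension at most $2j$. By maximality, every thin node under consideration is counted by $\nu_n(U)$.

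For a schedule of width $2j$, a failure of kind 0 at $s\ge3$ has conditional probability at most $2M_1(2j+1)/(s-2)$. Now (6) and (8) give the result. ∎

### Proof of Lemma 6

Let $q$ be an integer with $\Delta+2\le q\le w$ and $h(4q)\le q^2/2$. Lemma 5(a) gives $M_2(11q)=O_A(q\log^2n)$. Lemma 5(c), with $j=q$, then gives
$$\max\{h(q),D(O^*)\}\le Kq\tag{10}$$
for a number $K=O_A(\Delta^2\log^3n)$, which we take to be at least $\Delta+2$.

If $q\ge50K$, put $q'=\lfloor q/4\rfloor$. Then $q'\ge q/5\ge10K$ and
$$h(4q')\le h(q)\le Kq\le q^2/50\le q'^2/2 .$$
So $q'$ satisfies the same hypotheses as $q$. Starting from $q=w$, we eventually reach such a $q$ below $50K$, and (10) finishes the proof. ∎

### Proof of Theorem 1

The lower bound is Lemma 1. For the upper bound, put
$$w=\lceil2\sqrt{n_2}+m^{0.48}\rceil,\qquad k=\lceil\sqrt{2m}\rceil+50w .$$
Since $n_2\le m/2$, we have $k=O(\sqrt m)$. Also $\log n\le2\log m$. If $k\ge n$, observe every node. Otherwise take $O_0=[k]\cup\{v:d_v\le1\}$, and assume the conclusions of Lemmas 3(b) and 5.

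Set $j=4w$ and $q=\lceil\sqrt{2m}\rceil+w$. For large $n$, Lemma 2(c) gives
$$h(j+1+q)\le m+O(\sqrt m)\le m+w\sqrt{2m}\le q^2/2 .$$
Moreover $j+q+\Delta\le k-w$, so Lemma 3(b) gives
$$M_1(j+q+\Delta)=O\big((k/w)^8k\log n\big)=O(m^{0.66}\log n).$$
Since $w^2\ge4n_2+m^{0.96}$, Lemma 5(b) yields
$$h(4w)\le n_2+O(m^{0.86}\log^2n)\le w^2/2 .$$

For $r\le23w\le k/2$, Lemma 3(b) gives $M_1(r)=O(r\log n)$. The number $K$ of Lemma 6 is $O(m^{0.2}\log^3n)=o(w)$. That lemma therefore gives
$$D(O^*)=O(m^{0.4}\log^6n)=o(w).$$
Discarding isolated nodes from $O^*$ does not change $f$ and leaves at most $\mu+k$ nodes. By Lemma 1, $\mathrm{opt}(G)\le\mu+k+2D(O^*)$, which is the stated bound.

It remains to show that $\sqrt{n_2}=o(\mu+\sqrt m)$ w.h.p. This is immediate if $n_2\le m/\sqrt{\log m}$, so suppose otherwise. At least $n_2/2$ nodes of out-degree 2 have index $v\ge n_2/2$. Each has no parent with probability
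$$\prod_{u>v}\Big(1-\frac{d_u}{u-1}\Big)\ge e^{-2m/v}\ge e^{-4\sqrt{\log m}} .$$
These events are pairwise negatively correlated, because children are sampled without replacement and independently across parents. Chebyshev's inequality gives $\mu\ge m^{1-o(1)}$ w.h.p., which suffices.

The last assertion follows because every MBO node has out-degree at most 2. ∎

### Proof of Theorem 2

Take $O_0=\{v:d_v\le1\}$. Then $O^*$ consists of the MBO nodes and the isolated nodes. By Lemma 3(a), w.h.p. $M_1(r)\le Ar\log n$ for all $r\ge1$, where $A$ depends only on $\eta$.

Take $K$ from Lemma 6, and put $w=\lceil\max\{3\sqrt m,50K\}\rceil$. Lemma 2(c) gives $h(4w)\le m+8w\le w^2/2$. By Lemmas 5 and 6, w.h.p. $D(O^*)=O_\eta(\Delta^4\log^6n)$. Discard the isolated nodes and apply Lemma 1. ∎

### Proof of Theorem 3

The lower bound is Lemma 1. Replace $\Delta$ by $\max\{\Delta,\lceil g/n\rceil\}=O(m^{1/10})$. The hypotheses imply that $m\ge n$ for large $n$ and that $m=o(n^2)$.

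Choose $w$ and $k$ as in Theorem 1, using the total edge count $m$, and take $O_0=[k]\cup\{v:d_v\le2\}$. There are then no thin nodes, and $|O^*|=|O_0|=(1+o(1))\sqrt{2m}$.

Construct the forms and blocks from $G(\mathbf d)$. After step $n$, append one step for each feedback edge $u\to v$, with block $\{b_ub_v\}$, and let $W$ span all blocks. To define goodness at such a step, treat $u$ and $v$, in random order, as its two children. The lemmas carry over as follows.

- In Lemma 2(b), evaluate the Jacobian with all feedback coefficients equal to zero. The additional column is $2\tau_v\psi_u$, and the same limits turn it into a nonzero multiple of $b_ub_v$. Parts (a) and (c) hold as before, with the total edge count $m$.
- Lemma 3 concerns only the skeleton, which is unchanged.
- For a uniformly random ordered pair of distinct nodes, the proof of Lemma 4 bounds the failure probability by $8M_\sigma/n$, with the same argument of $M_\sigma$. Conditioning on nonadjacency at most doubles this bound.
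- In Lemma 5, keep $U_s=U_n$ for $s>n$. The appended steps add at most $16\Delta M_\sigma$ to $\sum_sp_s$, which is absorbed by the existing estimates.

Lemma 6 and the estimates in the proof of Theorem 1 now give $D(O^*)=o(\sqrt m)$ w.h.p. Lemma 1 completes the proof. ∎

## Abbreviations

DAG: directed acyclic graph; MBO: must-be-observed; SEM: structural equation model; w.h.p.: with high probability.
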